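# Tight Complexity of Structure Identification via Piecewise Quadratic Newton Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of a convex quadratic and a separable convex polyhedral function of $n$ variables, which is the problem that defines a proximal Newton step. Interior-point, orthant and box-constrained Newton methods keep the quadratic and replace the polyhedral term by a model with few pieces. We determine what each additional piece is worth. With $k\ge2$ pieces per coordinate, $n^{1/(k+1)}$ subproblems suffice, up to a polylogarithmic factor, to identify an optimal cell and compute an exact minimizer. The bound requires neither strict complementarity nor a nonsingular Hessian, and it is independent of the number of kinks. Conversely, every deterministic algorithm needs $\Omega(n^{1/(k+1)})$ such subproblems, even if each is solved exactly. In particular, one sign constraint per coordinate lowers the $\sqrt n$ iteration count of interior-point methods to $n^{1/3}$, and this exponent is optimal already for the LASSO.

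## I. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ F(x):=q(x)+\sum_{i=1}^n h_i(x_i),\tag{1}$$

where $q$ is a quadratic with Hessian $H\succeq0$ and each $h_i:\mathbb R\to\mathbb R$ is convex polyhedral. The LASSO has this form, and so do kernel SVMs and quantile regression after a change of variables [1]. When the smooth term is nonquadratic or nonconvex, (1) is the model minimized in every proximal Newton iteration [2].

Many Newton-type methods attack (1) through subproblems

$$\min_x\ q(x)+\sum_{i=1}^n\psi_i(x_i),\tag{2}$$

where $\psi_i$ is simpler than $h_i$. We measure its simplicity by the number of straight pieces in the graph of $\partial\psi_i$. Table I gives examples.

**Table I. Scalar models and their numbers of pieces.**

| Model $\psi_i$ | Pieces | Use |
|---|---|---|
| Quadratic, or a fixed coordinate | 1 | Interior-point and reduced Newton steps |
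| Quadratic on a half-line | 2 | Orthant-constrained steps |
| Quadratic on an interval | $\le3$ | Box-constrained steps of [1] |
| $h_i$ itself, with $m$ kinks | $2m+1$ | Exact proximal Newton steps |

Zhou and Dai [1] enforce box constraints exactly, so that the subproblem itself takes part in identifying the nonsmooth structure. We ask how much such a subproblem can shorten identification in the worst case.

### A. Related Works

Methods with one-piece models solve a linear system at each iteration. Path following, with a barrier for each two-dimensional epigraph, reaches accuracy $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ iterations on polynomially bounded data [3]. This is the benchmark for bounds that do not depend polynomially on conditioning or accuracy.

A second group retains part of the polyhedral structure. Orthant methods [4], [5] select a sign pattern, and the method of [1] selects one affine interval per coordinate. The latter identifies the active set in finitely many iterations under strict complementarity and a nonsingular reduced Hessian, with no bound on that number. Quantitative identification results for first-order methods depend on a margin and a growth constant [6], [7]. Local models with few linear segments are classical in separable programming [8], [9], where the polynomial bounds depend on subdeterminants of the constraint matrix.

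The closest earlier results are iteration bounds with exponent $1/3$. Width reduction solves flow and regression problems with about $n^{1/3}\operatorname{poly}(1/\epsilon)$ linear systems [10], [11]. Iterative refinement gives high accuracy for $\ell_p$ regression with fixed $1<p<\infty$ [12], a range that excludes polyhedral norms. Ball acceleration [13] also suggests the exponent $1/3$ for the $\ell_1$ norm, because a two-piece model of that norm is exact on a ball in the dual variable. We know of no such result for general $h_i$, or of a tight tradeoff in the number of pieces.

Lower bounds for quadratics are known for gradient oracles [14]–[16]. They do not apply to (2), since one subproblem minimizes $q$ exactly.

### B. Our contribution

For every fixed $k\ge2$ and polynomially bounded data, we show that the deterministic complexity of (1) is $n^{1/(k+1)}$ subproblems with $k$ pieces, up to logarithmic factors.

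- *Identification in fewer than $\sqrt n$ subproblems.* We give an algorithm with this complexity (Theorem 2). One further box-constrained subproblem returns an exact minimizer, with no nondegeneracy assumption (Theorem 3).

- *A matching lower bound.* No deterministic algorithm has a smaller exponent, whatever it computes between subproblems (Theorem 4). For $k=2$ the hard instance is a LASSO problem, and the bound covers the exact box-constrained steps of [1].

We count subproblems, not arithmetic operations. The algorithm uses the log-Laplace transform as in the entropic barrier [17], Douglas–Rachford splitting with its ergodic analysis [18], [19], and a variant of width reduction [10]. Its models are inspired by resistor–diode networks [20]. The lower bound uses a resisting oracle [14] and a chain in the style of [15].

### C. Notations

We write $\Pi_I$, $\iota_I$ and $N_I$ for the projection, indicator and normal cone of a closed convex set $I$, and $h^*$ for the conjugate of $h$. For $Z\succ0$, set $\langle a,b\rangle_Z=a^\top Zb$, with norm $\|\cdot\|_Z$. The all-ones vector is $\mathbf 1$. The *gap* of a point $x$ for a function $\Phi$ is $\Phi(x)-\min\Phi$. A *cell* is a product of maximal closed intervals on which the $h_i$ are affine. The letter $C$ denotes absolute constants.

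## II. Preliminaries

**Assumption 1.** A number $B\ge2$ is known such that:

1. $0\preceq H\preceq BI$;
2. all slopes and all kinks of the $h_i$ lie in $[-B,B]$;
3. $F$ has a minimizer $x^\star$ with $\|x^\star\|\le B$.

### A. Models and queries

A closed proper convex function $\psi$ on $\mathbb R$ has *at most $k$ pieces* if the graph of $\partial\psi$ is a union of at most $k$ segments, rays or lines. A *box model* is a convex quadratic plus the indicator of a closed interval.

Fix $k\ge2$. In a *$k$-query*, the algorithm chooses $\psi_1,\dots,\psi_n$, each of which has at most $k$ pieces or is a box model. It receives a minimizer $x$ of (2), together with $q(x)$ and $\nabla q(x)$. The algorithm knows the $h_i$ and accesses $q$ only through queries. Fixing all coordinates gives a gradient evaluation.

Allowing box models makes a difference only for $k=2$. It strengthens the lower bound, and our algorithm needs it only for the final query in Theorem 3.

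### B. Smoothing and secant curvature

A scalar convex function is *self-concordant* if $|f'''|\le2(f'')^{3/2}$. Fix $\epsilon\in(0,1]$, and put $\mu=\epsilon/B^2$ and $R=5nB^4/\epsilon$. For $\beta>0$, let $h_{i,\beta}=h_i$ if $h_i$ is affine. Otherwise let

$$h_{i,\beta}(t)=\beta\log\Big(\frac1{|U_i|}\int_{U_i}e^{(ut-h_i^*(u))/\beta}\,du\Big),\qquad U_i=\operatorname{dom}h_i^*.$$

Define

$$F_0=F+\tfrac\mu2\|\cdot\|^2,\qquad F_\beta=q+\sum_ih_{i,\beta}+\tfrac\mu2\|\cdot\|^2,\qquad E(\beta)=n+n\log(1+4BR/\beta).$$

**Lemma 1.** Let $0<\beta\le B^3$ and $\kappa=1+(B+B^2/\beta)/\mu$.

1. Each $\phi_i(t)=(h_{i,\beta}(t)+\mu t^2/2)/\beta$ is self-concordant, and $\mu I\preceq\nabla^2F_\beta\preceq\kappa\mu I$.
2. We have $F_\beta\le F_0$ everywhere. If $x$ has gap at most $\beta$ for $F_\beta$, then $F_0(x)\le F_\beta(x)+\beta E(\beta)$.

*Proof.* See Appendix A.

Now let $f:\mathbb R\to\mathbb R$ be strongly convex and self-concordant, with $f(0)=f'(0)=0$. Its *energy* and *secant curvature* are

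$$e(d)=df'(d),\qquad \gamma(d)=f'(d)/d,\qquad\gamma(0)=f''(0).$$

**Lemma 2.** If $dd'\ge0$, then

$$\frac{\gamma(d)}{\gamma(d')}\le12\max\Big\{\frac{1+e(d)}{1+e(d')},\frac{1+e(d')}{1+e(d)}\Big\}.$$

*Proof.* See Appendix B.

## III. Algorithm Construction

Section III-A builds a scalar model with $k$ pieces. Section III-B uses these models to take one long step, and Section III-C turns long steps into a high-accuracy method. Section III-D states their guarantees.

The exponent arises as follows. By Lemma 2, $k$ constants approximate $\gamma$ within a factor $O(N)$ at all energies up to $N^k$, on both sides of the origin. This mismatch costs $O(N)$ splitting steps. If the total energy is $N^{k+1}$, at most $N$ coordinates exceed that range, and detecting them costs $O(N)$ further steps. We will need total energy of order $n$, up to logarithms.

### A. A model with $k$ pieces

Let $f$ be as in Lemma 2 and let $N>1$. The *level* $\sigma(d)=\operatorname{sign}(d)\log_N(1+e(d))$ is an increasing bijection of $\mathbb R$. We use two partitions of $\mathbb R$ into consecutive closed intervals $I_1,\dots,I_r$, with weights $Z=\operatorname{diag}(Z_1,\dots,Z_r)$.

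- The *fine* partition has $r=k$ and cuts at the levels $2-k,4-k,\dots,k-2$. Its weight $Z_m$ is the value of $\gamma$ at level $2m-k-1$.
- The *coarse* partition has $r=2$ and cuts at $0$. Its weights are the values of $\gamma$ at levels $-k$ and $k$.

Giving each interval its own two-sided variable would roughly double the number of pieces. To avoid this, arrange the indices in a binary tree. The root is an index of largest weight. Its two subtrees are built in the same way from the indices to its left and to its right. Let $T_m$ consist of $m$ and its descendants, and put $J_m=\bigcup_{l\in T_m}I_l$. Define

$$p_m(d)=\Pi_{I_m}(d)-\Pi_{I_m}(0),\qquad v_m(d)=f'(\Pi_{J_m}(d)),$$

$$g(p)=\sum_{m=1}^r\Big[(f+\iota_{I_m})\big(\Pi_{I_m}(0)+p_m\big)-f\big(\Pi_{I_m}(0)\big)\Big].$$

Let $K\subset\mathbb R^r$ be given by one inequality for each node $m$ other than the root:

$$\Pi_{J_m}(0)+\sum_{l\in T_m}p_l\ \begin{cases}\le\max J_m,&m\text{ a left child},\\ \ge\min J_m,&m\text{ a right child}.\end{cases}$$

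The model with center $c\in\mathbb R^r$ is

$$\psi(y;c)=\min\{\tfrac12\|p-c\|_Z^2:\ p\in K,\ \mathbf 1^\top p=y\}.\tag{3}$$

In the variables $\sum_{l\in T_m}p_l$, the set $K$ consists of $r-1$ one-sided bounds. The resulting subproblem is therefore a strongly convex quadratic program with at most $k-1$ sign constraints per original coordinate.

**Lemma 3.** The following hold for all $c$ and $d$.

1. The function $\psi(\cdot\,;c)$ has at most $r$ pieces.
2. We have $p(d)\in K$, $\mathbf 1^\top p(d)=d$ and $g(p(d))=f(d)$. Moreover, $v(d)\in\partial g(p(d))$ and $f'(d)\mathbf 1-v(d)\in N_K(p(d))$.
3. With $e=e(d)$, both $\|p(d)\|_Z$ and $\|Z^{-1}(v(d)-v(0))\|_Z$ are at most

$$\sqrt{12kN}\,\big(\sqrt e+eN^{-k/2}\big)\quad\text{(fine)},\qquad 5\big(N^{k/2}+eN^{-k/2}\big)\quad\text{(coarse)}.$$

*Proof.* See Appendix C.

### B. A long step by splitting

A *tilted objective* is $\Phi=F_\beta/\beta$ plus a known linear function. Denote its minimizer by $x_\Phi$. At a point $x$, write

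$$\Phi(x+d)-\Phi(x)=\ell(d)+\sum_if_i(d_i),$$

where

$$f_i(t)=\phi_i(x_i+t)-\phi_i(x_i)-\phi_i'(x_i)t,\qquad \ell(d)=\langle\nabla\Phi(x),d\rangle+\tfrac1{2\beta}d^\top Hd.$$

Up to a constant, $\ell(d)$ is $q(x+d)/\beta$ plus a known linear function. Hence minimizing a positive multiple of $\ell$ plus models of the form (3) is one $k$-query.

Apply Section III-A to each $f_i$. Coordinate $i$ carries a state $z_i$, whose *initial value* for a given partition is $z_i^0=Z^{-1}v(0)$.

**Algorithm 1:** $\mathrm{LongStep}(\Phi,x,D,\delta)$

1. Set $N=D^{1/(k+1)}$. Give every coordinate the fine partition and its initial state.
2. Repeat the following until the step sizes $\lambda$ sum to at least $200kN/\delta$.
   - For each $i$, compute $b_i=\arg\min_p\{g_i(p)+\frac12\|p-z_i\|_Z^2\}$.
   - Query for the minimizer $y$ of $\ell(y)/(1+\delta)+\sum_i\psi_i(y_i;2b_i-z_i)$. Let $a_i$ attain (3) at $y_i$.
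   - Update all states by $z_i\leftarrow z_i+\lambda(a_i-b_i)$. Here $\lambda\in(0,1]$ is the largest value that keeps $\|z_i-z_i^0\|_Z^2\le D$ for all fine coordinates.
   - *Promote* each fine coordinate that reaches equality: switch it permanently to the coarse partition, with the initial state of that partition.
3. Return $x+\bar y/(1+\delta)$, where $\bar y$ is the $\lambda$-weighted average of the answers.

### C. Globalization via tilted objectives

The analysis of a long step needs a bound on $\langle\nabla\Phi(x),x-x_\Phi\rangle$. It delivers a bound on the gap, which can be a much smaller quantity. Long steps therefore cannot simply be repeated. Instead, we tilt the objective so that the current point is optimal, and then remove the tilt by repeated halving. Let $M=1+\lceil\log_4(2\kappa)\rceil$.

**Algorithm 2:** $\mathrm{Solve}(\Phi,x,G)$

1. If $G\le1600^{k+1}$, run the damped Newton method until the gap is at most $1/(32\kappa)$, and return the result.
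2. Set $s=\nabla\Phi(x)$ and $\delta=\frac14(2M)^{-(k+1)}$. Let $\Phi_j=\Phi-2^{-j}\langle s,\cdot\rangle$ for $0\le j<M$, and let $\Phi_M=\Phi$.
3. For $j=1,\dots,M$, set $x\leftarrow\mathrm{LongStep}(\Phi_j,x,2G,\delta)$ and then $x\leftarrow\mathrm{Solve}(\Phi_j,x,4\delta G)$.
4. Return $x$.

The *complete method* starts from $x=0$. For $\beta=B^3,B^3/2,B^3/4,\dots$, it sets $x\leftarrow\mathrm{Solve}(F_\beta/\beta,x,5E(\beta))$. It stops after the first stage with $\beta E(\beta)\le\epsilon/4$.

### D. Algorithm properties

**Theorem 1.** Let $D\ge1600^{k+1}$ and $\delta\in(0,1]$, and suppose $\langle\nabla\Phi(x),x-x_\Phi\rangle\le D$. Then Algorithm 1 makes at most $1500\,kD^{1/(k+1)}/\delta$ queries and returns a point with gap at most $2\delta D$.

*Proof.* See Appendix D.

**Proposition 1.** Suppose $x$ has gap at most $G$ for $\Phi$, where $G\ge1$. Then Algorithm 2 makes at most $(CM)^{k+2}G^{1/(k+1)}$ queries and returns a point with gap at most $1/(32\kappa)$.

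*Proof.* See Appendix E.

## IV. Convergence Analysis

We first bound the cost of the complete method. We then derive exact identification and show that the exponent is optimal.

**Theorem 2.** Suppose Assumption 1 holds, and let $k\ge2$ and $\epsilon\in(0,1]$. The complete method returns $\hat x$ with $F(\hat x)-\min F\le\epsilon$. Its number of $k$-queries is at most

$$n^{1/(k+1)}\big(C\log(2nB/\epsilon)\big)^{k+4}.$$

*Proof.* See Appendix F.

### A. Finite identification

Let $\zeta\in(0,1]$ be a lower bound on the jumps in slope of the $h_i$ at their kinks. This is a known property of the regularizer. Unlike a complementarity margin, it does not depend on $q$.

**Theorem 3.** Suppose Assumption 1 holds, and compute $\hat x$ with $\epsilon=\zeta^2/(9B)$. For each $i$, select an affine interval of $h_i$ whose slope is nearest to $-\partial_iq(\hat x)$. The resulting cell contains every minimizer of $F$. Consequently, an exact minimizer is obtained with at most

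$$n^{1/(k+1)}\big(C\log(2nB/\zeta)\big)^{k+4}$$

$k$-queries.

*Proof.* See Appendix G.

*Remark 1.* For the nonconvex objectives of [1], Theorem 3 applies to each quadratic model with a positive semidefinite Hessian approximation and a minimizer. It yields the exact proximal Newton direction, however many kinks that direction crosses.

### B. Optimality of the rate

**Theorem 4.** Let $k\ge2$ and $N\ge224$ be integers, and let $n\ge kN^{k+1}$. There is a convex polyhedral function $h$ with at most $k$ kinks that has the following property. For every deterministic algorithm making fewer than $\lfloor N/224\rfloor$ $k$-queries, there is a quadratic $q$ with $N^{-2}I\preceq H\preceq421I$ such that the output $\hat x$ for problem (1), with all $h_i=h$, satisfies

$$F(\hat x)-\min F\ge\frac1{4N}.$$

The instance satisfies Assumption 1 with $B=2N$, and one may take $\zeta=1/n$. For $k=2$, we have $h(t)=|t|/N^2$.

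*Proof.* See Appendix H.

Since $k^{1/(k+1)}$ is bounded, this is an $\Omega(n^{1/(k+1)})$ lower bound. It also applies to finding an optimal cell, because one box query on that cell solves the problem. Together with Theorem 3, it determines the complexity for polynomially bounded $B$ and $1/\zeta$.

*Remark 2.* Run the method of [1] on a quadratic, using exact subproblem solves and the Hessian plus a known nonnegative diagonal shift. The full step then passes the line search, so each iteration is one box query. Theorem 4 gives LASSO instances on which the method needs $\Omega(n^{1/3})$ iterations, whatever working-set rule it bases on its past answers.

## V. Conclusion

Subproblems with $k\ge2$ pieces per coordinate solve (1) exactly in $n^{1/(k+1)}$ calls, up to logarithmic factors, and no deterministic method has a smaller exponent. Keeping some nonsmooth structure in a Newton subproblem thus gives a polynomial improvement over the interior-point bound, without any regularity at the solution. The lower bound does not cover randomized algorithms. We have not optimized the constants or the logarithmic factors, and we make no claim about practical speed.

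## Appendix A: Proof of Lemma 1

The normalized integrand defining $h_{i,\beta}(t)$ is a log-concave density on a subinterval of $[-B,B]$. Its mean, variance and third central moment are $h_{i,\beta}'$, $\beta h_{i,\beta}''$ and $\beta^2h_{i,\beta}'''$. Hence $|h_{i,\beta}'|\le B$ and $0\le h_{i,\beta}''\le B^2/\beta$.

Every centered real log-concave random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [17]. So $h_{i,\beta}/\beta$ is self-concordant, and adding a convex quadratic preserves this. This proves part 1.

The function $u\mapsto ut-h_i^*(u)$ is concave on $U_i$ with maximum $h_i(t)$. Thus $h_{i,\beta}\le h_i$. For $|t|\le R$, its oscillation is at most $2B(R+B)\le4BR$. By concavity, it is at least $h_i(t)-\beta$ on a fraction $\beta/(\beta+4BR)$ of $U_i$. Therefore $F_0\le F_\beta+\beta E(\beta)$ on the ball of radius $R$.

Optimality gives $\|\nabla q(x^\star)\|\le B\sqrt n$, so $\|\nabla F_\beta(0)\|\le B^2+2B\sqrt n$. A point with gap at most $\beta$ therefore has norm at most $(B^2+2B\sqrt n)/\mu+\sqrt{2\beta/\mu}\le R$. ∎

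## Appendix B: Proof of Lemma 2

For $d\ne0$, put $r=|d|\sqrt{f''(0)}$ and $s=|f'(d)|/\sqrt{f''(0)}$, so that $rs=e(d)$. Self-concordance says that $(f'')^{-1/2}$ is 1-Lipschitz. Integration gives $s\ge r/(1+r)$, and also $s\le r/(1-r)$ when $r<1$. Hence $|r-s|\le rs$, and

$$\frac{\gamma(d)}{\gamma(0)}+\frac{\gamma(0)}{\gamma(d)}=2+\frac{(r-s)^2}{rs}\le2+e(d).$$

Assume $e'=e(d')\le e=e(d)$. We bound both $\gamma(d)/\gamma(d')$ and its reciprocal. If $e'<1$, both are at most $(2+e)(2+e')\le12(1+e)/(1+e')$. If $e'\ge1$, then $|d|\ge|d'|$ and $|f'(d)|\ge|f'(d')|$ show that both are at most $e/e'\le2(1+e)/(1+e')$. ∎

## Appendix C: Proof of Lemma 3

*Part 1.* Maximize $\sum_{l\in T_m}[up_l-\frac12Z_l(p_l-c_l)^2]$ subject to the constraints of the proper descendants of $m$. Let $Y_m(u)$ be the sum of the coordinates of the maximizer. If $m$ has left child $l$ and right child $l'$, then

$$Y_m(u)=c_m+u/Z_m+\min\{Y_l(u),\eta_l\}+\max\{Y_{l'}(u),\eta_{l'}\}.$$

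Here $\eta_l,\eta_{l'}$ are the bounds that $K$ places on the two subtree sums, and terms for missing children are omitted. Clipping an increasing piecewise linear function adds at most one kink. By induction, $Y_m$ is increasing and piecewise linear with at most $|T_m|-1$ kinks. At the root it is the inverse of $\partial\psi$.

*Part 2.* Telescoping gives $\Pi_{J_m}(0)+\sum_{l\in T_m}p_l(d)=\Pi_{J_m}(d)$ and $g(p(d))=f(d)$. This proves the first three claims. Since $I_m\subset J_m$ and $f'$ is increasing, $v_m(d)-f'(\Pi_{I_m}(d))$ lies in $N_{I_m}(\Pi_{I_m}(d))$. Thus $v(d)\in\partial g(p(d))$.

Let $\pi(m)$ be the parent of $m$. At the root, $v_m(d)=f'(d)$, so

$$f'(d)\mathbf 1-v(d)=\sum_{m\ne\text{root}}\big(v_{\pi(m)}(d)-v_m(d)\big)\mathbf 1_{T_m}.$$

For a left child, $J_m$ and $J_{\pi(m)}$ share their left endpoint. Its coefficient is therefore nonnegative, and it vanishes unless $d>\max J_m$. In that case the constraint of $m$ is active. Right children are symmetric, so the sum lies in $N_K(p(d))$.

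*Part 3.* Let $t\in I_l$. Both $Z_lt^2$ and $f'(t)^2/Z_l$ are at most $e(t)\max\{Z_l/\gamma(t),\gamma(t)/Z_l\}$. By Lemma 2, this is at most

$$12N\big(e(t)+e(t)^2N^{-k}\big)\ \ \text{(fine)},\qquad12\big(N^{k/2}+e(t)N^{-k/2}\big)^2\ \ \text{(coarse)}.$$

If $p_m(d)\ne0$, then $t=\Pi_{I_m}(d)$ lies between $0$ and $d$, and $|p_m(d)|\le|t|$.

If $v_m(d)\ne v_m(0)$, then $t=\Pi_{J_m}(d)$ lies between $0$ and $d$, and $|v_m(d)-v_m(0)|\le|f'(t)|$. This $t$ belongs to some $I_l$ with $l\in T_m$, and the choice of the tree gives $Z_m\ge Z_l$.

In both cases $e(t)\le e(d)$. Summing over the $r$ indices proves the claim. ∎

## Appendix D: Proof of Theorem 1

Write $f(d)=\sum_if_i(d_i)$ and $\tilde\ell=\ell/(1+\delta)$. Let $d^\star$ minimize $\ell+f$, and let $d^\circ$ minimize $\tilde\ell+f$. Convexity and the hypothesis give $-\ell(d^\star)\le D$. Adding the two optimality inequalities gives $\ell(d^\circ)\ge\ell(d^\star)$. Consequently,

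$$\sum_ie_i(d_i^\circ)=-\langle\nabla\tilde\ell(d^\circ),d^\circ\rangle\le-\tilde\ell(d^\circ)\le D,\qquad\min(\tilde\ell+f)\le\min(\ell+f)+\delta D.\tag{4}$$

*One step.* Fix a coordinate, drop its index, and put $u=-\partial_i\tilde\ell(y)$. For scalars $d,d'$, define

$$S(d,d')=f(d')+f'(d')(y-d')-f(d)-u(y-d).$$

Let $v=Z(z-b)\in\partial g(b)$. Lemma 3(2), applied at $d'$, and the subgradient inequality at $b$ give

$$\begin{aligned}f(d')+f'(d')(y-d')&\le g(p(d'))+\langle v(d'),a-p(d')\rangle\\&\le g(b)+\langle v(d'),a-b\rangle\\&\le f(d)+\langle v,b-p(d)\rangle+\langle v(d'),a-b\rangle.\end{aligned}$$

Optimality in the query says that $u\mathbf 1-Z(a-b)-v\in N_K(a)$. Hence $u(y-d)\ge\langle Z(a-b)+v,\,a-p(d)\rangle$. With $z^*=p(d)+Z^{-1}v(d')$, these inequalities combine to

$$S(d,d')\le\langle a-b,z^*-z\rangle_Z-\|a-b\|_Z^2.$$

Since $\lambda\le1$, the updated state $z^+$ satisfies

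$$\lambda S(d,d')\le\tfrac12\|z-z^*\|_Z^2-\tfrac12\|z^+-z^*\|_Z^2.$$

Sum over the steps in which the coordinate uses one partition. Let $w$ be the last value of $\|z-z^0\|_Z$ in that period. Then

$$\sum\lambda S(d,d')\le w\|z^*-z^0\|_Z-w^2/2.$$

Put $e=e(d)$ and $e'=e(d')$. In the fine period $w^2\le D=N^{k+1}$, so Lemma 3(3) and Young's inequality yield

$$\sum_{\rm fine}\lambda S\le(24k+\sqrt{12k})N(e+e')-\frac{w^2}4\le28kN(e+e')-\frac{w^2}4.\tag{5}$$

In the coarse period, they yield

$$\sum_{\rm coarse}\lambda S\le5w\big(2N^{k/2}+(e+e')N^{-k/2}\big)-\frac{w^2}2.\tag{6}$$

*Counting promotions.* Take $d=d'=d_i^\circ$ in coordinate $i$. At every step,

$$\sum_iS_i=\langle\nabla\tilde\ell(y)-\nabla\tilde\ell(d^\circ),\,y-d^\circ\rangle\ge0.$$

Since $e\le N^{k+1}$, the right side of (6) is at most $200(N^k+Ne)-w^2/4$. Let $P$ be the number of promoted coordinates. Each has $w^2=D$ in (5), and $200N^k\le D/8$ because $N\ge1600$. Summing (5) and (6) and using (4), we obtain

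$$\frac{PD}8+\frac14\sum_{\rm coarse}w_i^2\le(56k+200)ND\le156kND.$$

Thus $P\le1248kN$, and each coarse period has $w_i\le25\sqrt k\,N^{k/2+1}$. Every step with $\lambda<1$ promotes a coordinate. The number of queries is therefore at most $200kN/\delta+1+P\le1500kN/\delta$.

*Accuracy.* Keep $d=d^\circ$ and let $d'$ be arbitrary. With the bound on $w_i$, the right side of (6) is at most $50N^k+125kN(e+e')$. Also $50PN^k\le39kND$. Hence

$$\sum_{\rm steps}\lambda\sum_iS_i\le200kN\Big(D+\sum_ie_i(d_i')\Big).$$

At each step, convexity gives $-\sum_iu_i(y_i-d_i^\circ)\ge\tilde\ell(y)-\tilde\ell(d^\circ)$. Divide by $\sum\lambda$ and apply Jensen's inequality to obtain

$$\tilde\ell(\bar y)+f(d')+\langle\nabla f(d'),\bar y-d'\rangle\le\min(\tilde\ell+f)+\delta D+\delta\sum_ie_i(d_i').$$

Choose $d'=\bar y/(1+\delta)$. The inner product then equals the last term on the right, and the two cancel. Moreover, $\ell(d')\le\tilde\ell(\bar y)$ because $\ell$ is convex and $\ell(0)=0$. By (4), $(\ell+f)(d')\le\min(\ell+f)+2\delta D$. ∎

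## Appendix E: Proof of Proposition 1

Put $m=\mu/\beta$ and $\eta=1/(32\kappa)$. Every tilted objective is self-concordant, with Hessian between $mI$ and $\kappa mI$. On a self-concordant function, the damped Newton method reduces a gap $G$ to $\eta$ in $O(1+G+\log\log(1/\eta))$ iterations [3], [15]. Each iteration uses two one-piece queries. This settles the base case.

*Correctness.* In a recursive call, let $x_j$ minimize $\Phi_j$, so that $x_0$ is the input point. Put $\Delta s=\nabla\Phi_j(x_{j-1})$ and $\Delta x=x_{j-1}-x_j$. We claim that $\langle\Delta s,\Delta x\rangle\le G$.

For $j<M$, we have $\Delta s=2^{-j}s$, and monotonicity of $\nabla\Phi$ gives $\langle s,x_{j-1}\rangle\le\langle s,x_0\rangle$. Since $\Phi_j(x_j)\le\Phi_j(x_0)$,

$$\langle\Delta s,\Delta x\rangle\le2^{-j}\langle s,x_0-x_j\rangle\le\Phi(x_0)-\Phi(x_j)\le G.$$

For $j=M$, the bound $\|s\|^2\le2\kappa mG$ gives $\langle\Delta s,\Delta x\rangle\le4^{1-M}\|s\|^2/m\le G$. This proves the claim. It implies $\|\Delta x\|^2\le G/m$ and, by cocoercivity, $\|\Delta s\|^2\le\kappa mG$.

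By induction, stage $j$ starts at a point $y$ with gap at most $\eta$ for $\Phi_{j-1}$. Thus $\|y-x_{j-1}\|^2\le2\eta/m$ and $\|\nabla\Phi_{j-1}(y)\|^2\le2\kappa m\eta$. It follows that

$$\langle\nabla\Phi_j(y),y-x_j\rangle\le G+2\sqrt{2\kappa\eta G}+2\eta\sqrt\kappa\le2G.$$

Theorem 1 now gives gap at most $4\delta G$, which is the precondition of the next call.

*Cost.* At depth $r$ there are $M^r$ calls, each with parameter $G(2M)^{-(k+1)r}$. Their long steps cost

$$O\big(kM(2M)^{k+1}G^{1/(k+1)}2^{-r}\big)$$

queries in total, and this is summable in $r$. If the base case occurs at depth $r\ge1$, then $(2M)^{r-1}\le G^{1/(k+1)}$. So there are at most $MG^{1/(k+1)}$ base calls, each of cost $O(1600^{k+1}+M)$. Adding the two costs proves the bound. ∎

## Appendix F: Proof of Theorem 2

By Lemma 1, $\min F_0-\beta E(\beta)\le\min F_\beta\le\min F_0$. Suppose a stage starts with gap at most $5\beta E(\beta)$ for $F_\beta$. By Proposition 1 it ends with gap at most $\beta$, so Lemma 1 gives

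$$F_0(x)\le\min F_0+2\beta E(\beta).\tag{7}$$

Since $E$ is decreasing, this point has gap at most $5\beta'E(\beta')$ for $F_{\beta'}$, where $\beta'=\beta/2$. The precondition also holds at the first stage, because $F(0)-\min F\le2\sqrt nB^2+B^3/2\le3nB^3$.

At termination, (7) and $\min F_0\le\min F+\epsilon/2$ give the required accuracy. Let $L=\log(2nB/\epsilon)$. There are $O(L)$ stages, each with $E(\beta)=O(nL)$ and $M=O(L)$. Proposition 1 gives the stated count. ∎

## Appendix G: Proof of Theorem 3

For any minimizer $x^\star$, we have $\frac12(\hat x-x^\star)^\top H(\hat x-x^\star)\le F(\hat x)-F(x^\star)$. Therefore

$$\|\nabla q(\hat x)-\nabla q(x^\star)\|\le\sqrt{2B\epsilon}<\zeta/2.$$

Let $\alpha$ be the slope selected in coordinate $i$. Suppose $x_i^\star$ lies strictly to the right of the selected interval, and let $\alpha^+\ge\alpha+\zeta$ be the next slope. Optimality gives $-\partial_iq(x^\star)\ge\alpha^+$, while the selection rule gives $-\partial_iq(\hat x)\le(\alpha+\alpha^+)/2$. This contradicts the displayed bound. The left side is symmetric.

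Each $h_i$ is affine on the selected cell, so minimizing $F$ there is one box query. ∎

## Appendix H: Proof of Theorem 4

We build a chain of coordinate pools, one pool per query. The regularizer lets a signal pass cheaply through every pool. Each pool is designed so that the corresponding query transmits nothing through it.

*Step 1: the regularizer.* Let $j=\lceil k/2\rceil$ and $\tau=N^{-j}$. The *amplitudes* are the numbers $\pm\tau N^r$ with $0\le r\le j$. Call $+\tau N^r$ *free* if $r$ is odd. Call $-\tau N^r$ *free* if $r\ge1$ and $r+k$ is odd. All other amplitudes, including $\pm\tau$, are *pinned*. There are at most $j+2\le k+1$ amplitudes of each kind.

Set $s_A=A^{-2}$ and $c_A=A^2/N^2$ for $|A|>\tau$. Set $s_{\pm\tau}=N^k$ and $c_{\pm\tau}=0$. Define

$$h(t)=\max_{A\text{ pinned}}\ (At/N-c_A).$$

Then $h\ge0$ and $h(0)=0$. The function has at most $k$ kinks, all in $[-1,1]$, and its slope jumps are at least $\tau/N\ge1/n$. Distinct amplitudes of equal sign differ by a factor of at least $N$, so

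$$h(A)\le A^2/N^2\quad(A\text{ free}),\qquad h^*(A/N)\le c_A\quad(A\text{ pinned}).\tag{8}$$

*Step 2: a limitation of every model.* For a model $\psi_i$, let

$$\rho_i(v)=\arg\min_t\{\psi_i(t)+t^2/(2N^2)-vt\},\qquad\tilde\rho_i=\rho_i-\rho_i(0).$$

The function $\rho_i$ is continuous, nondecreasing and piecewise linear, with no more pieces than $\psi_i$. For $w\in\mathbb R$, define the *score* $S_i(A)=s_A|A\tilde\rho_i(Aw)|$. We claim that

$$\min_{A\text{ free}}S_i(A)\le\max_{A\text{ pinned}}S_i(A)=:G_i(w).\tag{9}$$

This is clear for $w=0$. If it fails for some $w\ne0$, choose $\alpha>0$ with $\alpha|w|$ strictly between the two sides. Put $Q(A)=\tilde\rho_i(Aw)/w-\alpha A$. Whenever $s_A=A^{-2}$, the ratio $Q(A)/A$ is positive at free amplitudes and negative at pinned ones.

For even $k$, this applies to all $k+2$ amplitudes, and $Q$ alternates in sign along them. For odd $k$, use the origin and the $k+1$ amplitudes with $|A|>\tau$. Along these points the signs of $Q$ are $\dots,-,+,0,+,-,\dots$.

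In both cases, $k+1$ consecutive chords of $Q$ have slopes of alternating sign. This requires at least $k+1$ pieces. It remains to exclude a box model when $k=2$. There $\rho_i$ would need slopes above, below and above $\alpha$, in that order, which a clipped linear function cannot have. This proves (9).

*Step 3: vectors orthogonal to past answers.* Let $X$ be a subspace of dimension at most $N-1$, and let $A$ be an amplitude. We claim that any set of $4N^k$ coordinates supports a vector $a\in X^\perp$ such that:

- all entries lie in the convex hull of $\{-\tau,\tau,A\}$;
- at least $s_A$ entries equal $A$;
- at most $3s_A$ entries lie outside $[-\tau,\tau]$.

Call such a vector an *$A$-block*. It satisfies $\|a\|^2\le3+4N^k\tau^2\le7$. By symmetry, assume $A>0$.

If $A<1$, then $s_A\ge N$. Use $2s_A(1+A/\tau)\le4N^k$ coordinates, and take a vertex of the polytope

$$\{a\in X^\perp:\ \mathbf 1^\top a=0,\ -\tau\le a_i\le A\}.$$

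At most $N$ entries lie strictly between the bounds. Since $\sum_i(a_i+\tau)=2s_A(A+\tau)$, between $2s_A-N$ and $2s_A$ entries equal $A$. So the vertex is an $A$-block.

If $A=1$, restrict $X$ to $N(1+1/\tau)\le2N^k$ coordinates. Some index $i$ satisfies $|x_i|\le\tau\sum_{l\ne i}|x_l|$ for all $x\in X$. Indeed, otherwise we could form a square matrix with unit diagonal whose columns lie in $X$ and have $\ell_1$ norm below $1+1/\tau$. Its rank would be below $N$ and its spectral radius below $1+1/\tau$, which contradicts its trace. By the Hahn–Banach theorem, $x_i=-\sum_{l\ne i}a_lx_l$ on $X$ for some numbers $|a_l|\le\tau$. Setting $a_i=1$ gives the block.

*Step 4: answering the queries.* Let $T=\lfloor N/224\rfloor$. Pad the run to exactly $T$ queries, the last of which fixes all coordinates at the output $\hat x$. Choose disjoint pools $P_1,\dots,P_T$ of $224kN^k$ coordinates each. The quadratic will be

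$$q(x)=\frac{\|x\|^2}{2N^2}+\frac12\sum_{t=1}^Tr_t(x)^2,\qquad r_1(x)=1-\langle y_1,x\rangle,\quad r_t(x)=\langle u_{t-1}-y_t,x\rangle\ \ (t\ge2),$$

where $y_t,u_t$ are supported on $P_t$. Let $q_t$ retain only the residuals $r_1,\dots,r_t$.

At query $t$, we choose $y_t,u_t$ and answer with the minimizer $x^t$ of $q_t+\sum_i\psi_i$. We will ensure that

$$y_t\perp x^1,\dots,x^{t-1},\qquad u_t\perp x^1,\dots,x^t.\tag{10}$$

All later residuals then vanish at $x^t$. Thus every answer, including its value and gradient, is correct for the final $q$.

For $w\in\mathbb R$, let $x(w)$ minimize $q_{t-1}+\sum_i\psi_i+w\langle u_{t-1},\cdot\rangle$, where $u_0=0$. Put $\varphi(w)=\langle u_{t-1},x(w)\rangle$ for $t\ge2$, and $\varphi\equiv1$ for $t=1$. The function $\varphi$ is continuous and nonincreasing.

Let $m(w)$ be the lower median of the numbers $G_i(w)$, $i\in P_t$. It is continuous and nonnegative, with $m(0)=0$. By the intermediate value theorem, we can fix $w$ such that

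$$w+14\operatorname{sign}(w)\,m(w)=\varphi(w).\tag{11}$$

Write $m=m(w)$, and split $P_t$ into two halves with $G_i\le m$ and $G_i\ge m$, respectively. By (9) and the pigeonhole principle, some free amplitude $A$ has $S_i(A)\le m$ on $4N^k$ coordinates of the first half. Likewise, some pinned amplitude $A'$ has $S_i(A')\ge m$ on $56N^k$ coordinates of the second half.

Let $X$ be spanned by $x^1,\dots,x^{t-1}$ and $(\rho_i(0))_i$. By Step 3, choose an $A$-block $a$ on the first set. Let $b$ be a sum of 14 disjointly supported $A'$-blocks on the second set. For a vector $c$, write $W(c)=\sum_i|c_i\tilde\rho_i(c_iw)|$. Monotonicity of the $\rho_i$ gives

$$W(a)\le3s_A\cdot\frac m{s_A}+4N^k\cdot\frac m{N^k}=7m,\qquad W(b)\ge14m.$$

By continuity, choose $\lambda\in[0,1]$ with $W(\lambda b)=14m-W(a)$. This value is at least $W(a)$, so we can choose $\theta\in[0,1]$ with $\theta W(\lambda b)=W(a)$. Set

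$$y_t=a+\lambda b,\qquad u_t=a-\theta\lambda b.$$

Define $x^t_i=\rho_i(wy_{t,i})$ on $P_t$, and $x^t=x(w)$ elsewhere. Because $a,b\perp(\rho_i(0))_i$,

$$\langle y_t,x^t\rangle=14\operatorname{sign}(w)\,m,\qquad\langle u_t,x^t\rangle=\operatorname{sign}(w)\big(W(a)-\theta W(\lambda b)\big)=0.$$

Together with $a,b\in X^\perp$, this gives (10). The point $x^t$ minimizes $q_{t-1}+\sum_i\psi_i+wr_t$, and (11) says that $r_t(x^t)=w$. Hence $x^t$ minimizes $q_t+\sum_i\psi_i$, as required.

*Step 5: the gap.* In each pool, put the value $A$ on $s_A$ coordinates where $a_i=A$, and put zero elsewhere. The resulting point has inner product $1$ with every $y_t$ and $u_t$, so all residuals vanish. By (8),

$$\min F\le\frac{3T}{2N^2}.$$

On the other hand, $\langle u_T,\hat x\rangle=0$ by (10). Therefore $\sum_tr_t(\hat x)=1-\sum_t\langle y_t-u_t,\hat x\rangle$. Put $\omega=1/(2N)$. The inequality $r^2/2\ge\omega r-\omega^2/2$ and the definition of $h^*$ give

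$$F(\hat x)\ge\omega-\frac{T\omega^2}2-\sum_{t=1}^T\sum_{i\in P_t}h^*\big(\omega(y_t-u_t)_i\big).$$

Each argument of $h^*$ lies between $0$ and $b_i/N$. By (8) and convexity, the corresponding term is at most $0$ if $|b_i|\le\tau$, and at most $c_{A'}$ otherwise. Each pool thus contributes at most $42s_{A'}c_{A'}\le42/N^2$. It follows that

$$F(\hat x)-\min F\ge\frac1{2N}-\frac{44T}{N^2}\ge\frac1{4N}.$$

Finally, $\|y_t\|^2,\|u_t\|^2\le105$ and the pools are disjoint, so $N^{-2}I\preceq H\preceq421I$. From $\|x^\star\|^2/(2N^2)\le F(0)=1/2$ we get $\|x^\star\|\le N$. Thus Assumption 1 holds with $B=2N$. ∎
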